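\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\kl}{\mathrm{kl}}

\title{The Price of Consensus in Blockchain-based\\ Multi-agent Multi-armed Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-agent bandits in which the honest participants must commit to the same block, consisting of an arm and a reward estimator, at every time step. At least $h$ of the $M$ participants are honest. The others behave arbitrarily and may form a majority. We determine how much regret it takes to keep the probability of a fork below $\delta$. Using the public keys of a permissioned blockchain, we give a protocol with logarithmic regret for every $h\ge1$. For the distance-based cost, this removes the assumptions on malicious behavior in the framework of Xu and Klabjan. When $h\le M/2$ and $\delta=T^{-a}$ with $a\ge1$, the regret per participant is asymptotically of order
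\[
\Big(\frac1h\sum_{i:\Delta_i>0}\frac1{\Delta_i}+\frac{a\,(M/h)^2}{\Delta_{\min}}\Big)\log T .
\]
We prove a lower bound that matches this up to a universal constant on every Bernoulli instance with means in $[1/4,1/2]$. The minimax regret is of order $\sqrt{KT}+(M/h)\sqrt{T\log(1/\delta)}$, capped at $T$, up to logarithmic factors in the first term only. Finally, we show that the blockchain cannot be dropped. With only pairwise channels and public randomness, $h\ge2$, and a third of the participants possibly malicious, every protocol with $\delta\le(MT)^{-1/2}$ has linear regret.
\end{abstract}

\section{Introduction}

In a multi-agent multi-armed bandit (MAB), several participants face the same $K$ arms and share what they learn. A growing literature allows some of them to be malicious, starting with \citep{ak} for adversarial rewards. For stochastic rewards, the algorithms in \citep{mitra,zhu,hu} filter the reports with robust statistics and need an honest majority. The algorithm in \citep{vial} blocks bad recommenders and tolerates any number of them. In the decentralized algorithms among these, each honest participant reaches its own conclusion, and the conclusions may differ.

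Xu and Klabjan \citep{xk} asked for more. Their participants operate on a permissioned blockchain. Rewards are paid only if there is consensus on a block containing a reward estimator, and an inaccurate estimator is penalized. The participants must therefore agree, and what they agree on must be correct. They state $O(\log T)$ regret bounds, conditional on all blocks being approved. When the malicious participants are a majority, these bounds restrict their behavior: for instance, fewer than half of the participants may attack the estimators. Removing such restrictions is the first open direction in that paper. It also leaves open how much regret consensus itself causes, and whether a blockchain is needed.

Existing tools do not answer these questions. Signatures provide broadcast against any number of faults \citep{ds}, but broadcast does not tell which reports are true. Byzantine agreement on inputs is impossible without an honest majority. Oracle protocols that exploit the closeness of honest inputs still assume one \citep{dora}. List-decodable estimation \citep{csv} tolerates a malicious majority, but honest participants may choose different elements of the list. Replicable algorithms \citep{ilps,esf} agree without communicating, so they tolerate any number of malicious participants. However, their regret bounds grow as $\delta^{-2}$, where $\delta$ is the probability of disagreement, and are vacuous already at $\delta=T^{-1/2}$.

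We answer all three questions. Let $f=M-h$ be the number of malicious participants to be tolerated, and let $D=\lfloor M/h\rfloor$. Table~\ref{tab} shows the answer in the simplest case.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & With public keys & Without public keys\\
\midrule
$f<M/3$ & $O(\log T)$, never forks & $O(\log T)$, never forks\\
$M/3\le f<M/2$ & $O(\log T)$, never forks & $\Theta(T)$\\
$M/2\le f\le M-2$ & $\Theta(\min\{T,\,D^2\log(1/\delta)\})$ & $\Theta(T)$\\
\bottomrule
\end{tabular}
\caption{Optimal worst-case regret over two-armed instances with gap $1/4$, among protocols that fork with probability at most $\delta\le\min\{1/(MT),e^{-10}\}$ on every instance.}\label{tab}
\end{table}

Our contributions are the following. First, we give a validation procedure that turns private $\eps$-accurate estimates of any number of means into one common $3\eps$-accurate estimate, against any number of malicious participants. It uses $O(D^2\eps^{-2}\log(MT/\delta))$ additional pulls, independently of the number of means. Its dependence on $\delta$ is exponentially better than that of replicable estimation. Second, we use it to build a bandit protocol whose regret is optimal up to a universal constant, instance by instance, when there is no honest majority. Learning is sped up by the full factor $h$, and consensus adds one term, which is quadratic in $M/h$. Third, we prove that logarithmic regret with a polynomially small fork probability is possible without keys exactly when $f<M/3$ (for $h\ge2$). To our knowledge, this is the first proof that the infrastructure of a blockchain changes the order of the achievable regret.

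Several ingredients come from earlier work. We use phased elimination \citep{emm,ao} and Marzullo's intersection of intervals \citep{marz}. Charging the cost of a dispute to the parties it exposes is the principle of dispute control \citep{bh}. The ratio $M/h$ also governs the round complexity of broadcast, through chains of groups \citep{gkko} and the diameter of trust graphs \citep{wxsd}, and our packing lemma is a metric analogue of the latter. Our lower bounds combine such chains, and the covering argument of \citep{flm}, with a change of measure. A $\sqrt{\log T}$ price for coordination appears in a different problem in \citep{bb}. The new elements are the multi-scale audit with its amortized analysis, and the conversion of a chain of length $N$ into a statistical lower bound of order $N^2\log(1/(N\delta))$.

Section 2 defines the problem, and Section 3 describes the protocol. Section 4 states the upper and lower bounds. Section 5 discusses security and communication, and Section 6 concludes. Complete proofs are in the Appendix.

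\section{Problem Formulation}

There are $K\ge2$ arms, $M$ participants and a known horizon $T$. An instance $\nu$ gives arm $i$ a distribution on $[0,1]$ with mean $\mu_i$. Rewards are independent across participants, arms and steps. We write $\Delta_i=\max_j\mu_j-\mu_i$, and $\Delta_{\min}$ is the smallest positive gap. The letters $c,C$ denote positive universal constants.

\paragraph{Participants} The honest set $M_H$ is fixed and unknown, and $|M_H|\ge h$ for a known $h\ge1$. We set $f=M-h$ and $D=\lfloor M/h\rfloor$, so that $D=1$ means an honest majority. One adversary controls all other participants. It knows $\nu$ and sees the entire past, including private rewards, but not future rewards.

\paragraph{Networks} Between two steps, the participants may use any fixed finite number of synchronous communication rounds. The \emph{plain network} offers private authenticated pairwise channels and a public random beacon. The \emph{keyed network} adds ideal digital signatures whose public keys are known to all, as in \citep{xk}.

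A \emph{broadcast} makes all honest participants receive the same value from a sender, which is the sender's value if the sender is honest. We use two classical facts. Broadcast can be implemented without error in the keyed network for every $f$ \citep{ds}, and in the plain network if $f<M/3$ \citep{psl}.

\paragraph{Blocks and Security} At step $t$, each honest participant commits to a block consisting of an arm and an estimator in $[0,1]^K$. If all honest blocks equal some $(a_t,\tilde\mu(t))$, the block is approved, $b_t=1$, and each honest participant privately receives its own reward from arm $a_t$. Otherwise there is a \emph{fork}, $b_t=0$, and nothing is paid. Let
\[
A=\{b_t=1\text{ for all }t\le T\}.
\]
A protocol is \emph{$\delta$-secure} if $P(A)\ge1-\delta$ for every instance, honest set and adversary. We assume $0<\delta\le1/2$.

\paragraph{Regret and Cost} On $A$, the regret per honest participant and the distance-based cost are
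\[
R_T=\sum_{t=1}^T\Delta_{a_t},\qquad \mathcal C_T=\sum_{t=1}^T|\tilde\mu_{a_t}(t)-\mu_{a_t}|^6 .
\]
Following \citep{xk}, we condition on $A$. We let $\Reg(\nu)$ be the supremum of $E[R_T\mid A]$ over honest sets and adversaries. What happens after the first fork, and whether it is noticed, is thus immaterial. Charging a loss of $T$ for a fork would add at most $\delta T$.

This formulation differs from \citep{xk} in three ways. Approval requires unanimity of the honest participants, since the adversary could win a majority vote. The arm is part of the block; in their algorithm the honest participants also pull a common arm on $A$, given a common tie-breaking rule. Lastly, their cost per step is $\min_i|\tilde\mu_i(t)-\mu_i|^6$, which is at most ours. Our upper bounds therefore cover their distance-based objective, and Theorem~\ref{thm:plain}(b) is a lower bound for their cost with unconstrained arms.

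\section{Methodologies}

The protocol, BC-Audit, is given in Algorithms~\ref{alg:main}--\ref{alg:audit}. It communicates only by broadcast. Missing or malformed reports are replaced by zero. Its parameters are
\[
q=\begin{cases}\lceil h/2\rceil,&D\ge2,\\ \lfloor M/2\rfloor+1,&D=1,\end{cases}\qquad g=h-q+1,\qquad
\kappa=\log\frac{2eKh}{g}+\frac{\log T}{g},\qquad \lambda=\log\frac{2MT^2}{\delta}.
\]
Always $\kappa\le\log(2eKMT)$. If $D\ge2$, then $g\ge h/2$ and $\kappa\le\log(4eK)+2(\log T)/h$.

\paragraph{Arm Selection} Phase $\ell$ has accuracy $\eps_\ell=2^{-\ell}$. The participants sample the active arms, validate their estimates, and discard the arms that are clearly suboptimal. The sample size ensures only that $q$ honest participants are accurate, which is the source of the speed-up. At every step, the block consists of the arm being pulled and the current $\tilde\mu$.

\begin{algorithm}[h]
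\caption{BC-Audit, at honest participant $m$}\label{alg:main}
\begin{algorithmic}[1]
\State $S\gets[K]$, $\tilde\mu\gets0$
\For{$\ell=1,2,\dots$, until $T$ pulls have been made}
\State Pull each $i\in S$, in increasing order, $\lceil\kappa/\eps_\ell^2\rceil$ times; let $x_i^m$ be the mean of these rewards
\State $(\tilde\mu_i)_{i\in S}\gets\textsc{Validate}(S,\eps_\ell,x^m)$
\State $S\gets\{i\in S:\tilde\mu_i\ge\max_{j\in S}\tilde\mu_j-6\eps_\ell\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Aggregation} Validation maintains a set $W$ of witnesses, whose estimates are still believed, and a set $V$ of validators. The plausible means of arm $i$ form the closed set
\[
\Theta_i(W)=\big\{y\in[0,1]:\ |x_i^j-y|\le\eps\text{ for at least $q$ participants }j\in W\big\}.
\]
Arm $i$ is \emph{disputed} if $\Theta_i(W)$ contains two points more than $6\eps$ apart. A disputed arm is audited, and the witnesses that contradict the audit are dropped.

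\begin{algorithm}[h]
\caption{\textsc{Validate}$(S,\eps,x^m)$}\label{alg:val}
\begin{algorithmic}[1]
\State Broadcast $x^m$; set $W\gets[M]$ and $V\gets[M]$
\While{some arm in $S$ is disputed}
\State Let $i$ be the first such arm; $I\gets\textsc{Audit}(i,\eps)$ \Comment{this also updates $V$}
\State $W\gets\{j\in W:\dist(x_i^j,I)\le\eps\}$
\EndWhile
\State \Return $\frac12(\min\Theta_i(W)+\max\Theta_i(W))$ for each $i\in S$, or $0$ if the set is empty
\end{algorithmic}
\end{algorithm}

\paragraph{Consensus} In an audit, the participants resample one arm and broadcast their means. The points that are close to $h$ reports form a public set. All honest reports fall in one connected component of this set, and each honest participant recognizes the component \emph{by its own report}. No vote is taken.

The adversary can stretch the component with a chain of false reports, so the audit proceeds through finer and finer levels. Let $\bar s$ be the power of two in $(D,2D]$. For $s=1,2,4,\dots,\bar s$, define
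\[
r_s=\frac{\eps}{4s},\qquad \tau_s=\eps\Big(2-\frac s{\bar s}\Big).
\]

\begin{algorithm}[h]
\caption{\textsc{Audit}$(i,\eps)$, at honest participant $m$}\label{alg:audit}
\begin{algorithmic}[1]
\For{$s=1,2,4,\dots,\bar s$}
\State Pull arm $i$ for a batch of $\lceil8\lambda s^2/\eps^2\rceil$ steps; broadcast the mean $z_s^m$ of this batch
\State $U_s\gets\{y\in\mathbb R:|z_s^j-y|\le2r_s\text{ for at least $h$ participants }j\in V\}$
\State $I_s\gets$ the connected component of $U_s$ containing $z_s^m$, or $\{z_s^m\}$ if there is none
\If{the length $|I_s|$ is at most $\tau_s$}
\State If $s\ge2$, set $V\gets\{j\in V:\dist(z_{s/2}^j,I_s)\le r_{s/2}\}$
\State \Return $I_s$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Validator Update} The threshold $\tau_s$ decreases with $s$. An audit that stops at a fine level must therefore have had a noticeably longer component at the previous level. The validators that supported the excess are exposed and removed. Running every audit at the finest level would cost order $D^3$, and this update brings the cost down to the optimal $D^2$.

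\section{Regret Analysis}

\subsection{Any number of malicious participants, with keys}

Call an audit batch of arm $i$ at level $s$ \emph{clean} if $|z_s^m-\mu_i|\le r_s$ for every honest $m$. By Hoeffding's inequality, a batch that the honest participants start together is clean with probability at least $1-2Me^{-\lambda}$, given the past.

\begin{theorem}\label{thm:val}
Suppose that the honest participants start \textsc{Validate} together, with the same $S$ and $\eps\in(0,1]$ and arbitrary inputs $x^m\in[0,1]^S$. As long as all batches are clean, the following hold against every adversary.
\begin{enumerate}
\item[(a)] They pull the same arms and return the same vector $y$.
\item[(b)] The call takes at most $1152D^2\lambda/\eps^2$ steps. If $D=1$, there is no audit at all.
\item[(c)] If at least $q$ honest inputs satisfy $\max_{i\in S}|x_i^m-\mu_i|\le\eps$, then $\max_{i\in S}|y_i-\mu_i|\le3\eps$.
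\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Each audit removes at least $q$ witnesses, so there are $O(D)$ audits. An audit that stops at level $s$ takes $O(\lambda s^2/\eps^2)$ steps and removes at least $h(s^2/(4\bar s)-5/2)$ validators. There are only $M$ validators, so the values of $s^2$ sum to $O(D^2)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Consider the keyed network with any $1\le h\le M$, or the plain network with $f<M/3$. BC-Audit is $\delta$-secure, and it never forks if $D=1$. Let $Z=K\kappa+(D-1)^2\lambda$. For every instance,
\[
\Reg(\nu)\le C\Big(\sum_{i:\Delta_i>0}\frac{\kappa}{\Delta_i}+\frac{(D-1)^2\lambda}{\Delta_{\min}}\Big)
\qquad\text{and}\qquad \Reg(\nu)\le C\sqrt{ZT}.
\]
Moreover, $E[\mathcal C_T\mid A]\le CZ$ for every honest set and adversary.
\end{theorem}

\begin{proof}[Proof sketch]
By Theorem~\ref{thm:val}, phase $\ell$ lasts $O(Z/\eps_\ell^2)$ steps. Every arm pulled in it has gap $O(\eps_\ell)$ and estimation error $O(\eps_\ell)$. The bounds are geometric sums over the phases.
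\end{proof}

\begin{remark}
For $\delta=1/\mathrm{poly}(T)$, both the regret and the cost are $O(\log T)$. All malicious participants may attack the estimators and the consensus at the same time. With $h=1$, the protocol needs no information about their number.
\end{remark}

\subsection{$f\ge M/2$ with keys: optimality}

For a Bernoulli instance $\nu$ and a suboptimal arm $i$, let $\nu^i$ be the instance in which $\mu_i$ is raised to $\mu_i+2\Delta_i$. The next theorem treats both networks.

\begin{theorem}\label{thm:chain}
Consider a $\delta$-secure protocol and an integer $N\ge1$ with $\Lambda=\log\frac1{N\delta}\ge5$. Assume one of the following.
\begin{enumerate}
\item[(a)] The network is keyed and $N\le D-1$. In this case let $w=1$.
\item[(b)] The network is plain, $f\ge M/3$ and $h\ge2$. In this case let $w=M$.
\end{enumerate}
Let $\nu$ be a Bernoulli instance and $i$ a suboptimal arm with $\mu_i\ge1/4$ and $\mu_i+2\Delta_i\le3/4$. Then
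\[
\Reg(\nu)\ge\min\Big\{\frac{T\Delta_i}{16},\ \frac{N^2\Lambda}{800\,w\,\Delta_i}\Big\}
\qquad\text{or}\qquad \Reg(\nu^i)\ge\frac{T\Delta_i}{16}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Run $N+1$ groups of honest programs on instances that interpolate between $\nu$ and $\nu^i$. Until arm $i$ has been pulled about $N^2\Lambda/(w\Delta_i^2)$ times, members of adjacent groups cannot rule out being honest together, so security forces them to agree. Hence the two ends of the chain pull the same arms, although their best arms differ.
\end{proof}

A family of protocols indexed by $T$ is \emph{consistent} if $\Reg(\nu)=o(T^b)$ for every $b>0$ and every Bernoulli instance $\nu$.

\begin{theorem}\label{thm:inst}
Consider the keyed network with $h\le M/2$. Let $\delta=T^{-a}$ for a fixed $a\ge1$, and define
\[
\Gamma(\nu)=\frac1h\sum_{i:\Delta_i>0}\frac1{\Delta_i}+\frac{aD^2}{\Delta_{\min}} .
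\]
BC-Audit satisfies $\limsup_{T\to\infty}\Reg(\nu)/\log T\le C\,\Gamma(\nu)$ on every instance with a suboptimal arm. Conversely, every consistent family of $\delta$-secure protocols satisfies $\liminf_{T\to\infty}\Reg(\nu)/\log T\ge c\,\Gamma(\nu)$ on every such Bernoulli instance with means in $[1/4,1/2]$.
\end{theorem}

\begin{theorem}\label{thm:minimax}
Consider the keyed network with $h\le M/2$, $K\le T$ and $\delta\le\min\{1/(MT),e^{-10}\}$. Let $R^*$ be the infimum of $\sup_\nu\Reg(\nu)$ over $\delta$-secure protocols. Then
\[
c\min\Big\{T,\sqrt{\tfrac{KT}{\log K}}+D\sqrt{T\log\tfrac1\delta}\Big\}\le R^*\le
C\min\Big\{T,\sqrt{\kappa KT}+D\sqrt{T\log\tfrac1\delta}\Big\}.
\]
\end{theorem}

\begin{proof}[Proof sketch for Theorems~\ref{thm:inst} and~\ref{thm:minimax}]
The upper bounds follow from Theorem~\ref{thm:upper}. In the lower bounds, the terms containing $D$ follow from Theorem~\ref{thm:chain}(a). The other terms adapt the argument of Lai and Robbins \citep{lr} and a contamination argument \citep{cgr,mitra}, respectively.
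\end{proof}

\begin{remark}
A participant that ignores all others has regret $O(\sum_{i:\Delta_i>0}\log T/\Delta_i)$, however many of them are malicious. The $D^2$ term is therefore caused by the need to agree. The proofs also apply if the participants are given an ideal ledger, or any other trusted service that sees only their messages.
\end{remark}

\subsection{$f\ge M/3$ without keys}

Keys limit the chain in Theorem~\ref{thm:chain} to $D$ groups. Without them, the adversary can reuse the same identities along a chain of any length.

\begin{theorem}\label{thm:plain}
Consider the plain network with $f\ge M/3$ and $h\ge2$.
\begin{enumerate}
\item[(a)] If $\delta\le e^{-5}$, every $\delta$-secure protocol has $\Reg(\nu)\ge c\min\{T,1/(M\delta^2)\}$ on one of the two Bernoulli instances with means $(\frac12,\frac12\pm\frac14,0,\dots,0)$.
\item[(b)] Suppose instead that a block contains only the estimator, and each participant chooses its arm freely. If $\delta\le1/(54(K+\sqrt{MT}))$, then for every $\delta$-secure protocol there are an instance, an honest set and an adversary with
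\[
E\Big[\sum_{t=1}^T\min_i|\tilde\mu_i(t)-\mu_i|^6\ \Big|\ A\Big]\ge\frac{T}{12(16K)^6}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Part (a) is Theorem~\ref{thm:chain}(b) with $N$ of order $1/\delta$. For (b), a chain of length about $K+\sqrt{MT}$ commits to a single sequence of estimators. A vector with $K$ entries is far from most of the means along the chain.
\end{proof}

\begin{remark}
The threshold $M/3$ is exact, by Theorem~\ref{thm:upper}. The exponent of $\delta$ in (a) is also exact. Esfandiari et al.\ \citep{esf} give an algorithm with regret $O(K^2\rho^{-2}\sum_{i:\Delta_i>0}\log(KT\log T)/\Delta_i)$ such that two runs with a shared seed pull the same arms with probability at least $1-\rho$. Running it at every participant, with $\rho=\delta/M$ and a constant estimator, is $\delta$-secure.
\end{remark}

\section{Other Performance Measures}

\subsection{Security of the Protocol}

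\paragraph{Fork probability} With keys and an honest majority, forks can be excluded entirely. Without an honest majority, Theorem~\ref{thm:minimax} shows that $\delta=e^{-\Omega(T)}$ forces linear regret. Thus, in our formulation, the exponentially small failure probabilities stated in \citep{xk} cannot be kept once the restrictions on malicious behavior are lifted. With a real signature scheme and an efficient adversary, the probability of a forgery is added to $\delta$.

\paragraph{Outside observers} Audits use private samples to select a component. Some private information is unavoidable when $D\ge2$: two groups can run the protocol on different instances, and the transcript does not show which group is honest. Our guarantees concern the participants, and not observers who have no samples.

\subsection{Communication}

Phase $\ell$ lasts at least $4^\ell$ steps, so there are $O(\log T)$ phases. Each has $O(D)$ audits with $O(\log(2D))$ levels. Hence each participant broadcasts $O(D\log(2D)\log T)$ times, whereas the protocol in \citep{xk} runs consensus at each of the $T$ steps. We make no privacy claim, since the reported means are public.

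\section{Conclusion and Future Work}

Honest participants can agree on every arm and on an accurate estimator with logarithmic regret, however many participants are malicious. Without an honest majority, agreement costs order $(M/h)^2\log(1/\delta)/\Delta_{\min}$. Without keys, and with a third of the participants possibly malicious, it costs a polynomial in $1/\delta$.

Several questions remain. We have not determined the exact constant in Theorem~\ref{thm:inst} or the logarithmic factor in the $\sqrt{KT}$ term. We have not treated the constant-cost mechanism of \citep{xk}, asynchronous networks or heterogeneous rewards. Since Theorem~\ref{thm:val} does not depend on how the inputs were computed, it may also be useful for structured bandits and federated learning.

\appendix
\section*{Proof of Results in Section 4}

\subsection*{Proof of Theorem~\ref{thm:val}}

\begin{lemma}\label{lem:pack}
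Every interval $J\subseteq U_s$ contains the level-$s$ reports of at least $h(\lceil|J|/(4r_s)\rceil-1)$ members of $V$. In particular, $|J|\le4r_s(D+1)$.
\end{lemma}

\begin{proof}
Let $k=\lceil|J|/(4r_s)\rceil-1$, and assume $k\ge1$. Since $|J|>4r_sk$, the interval $J$ contains $k$ disjoint closed intervals of length $4r_s$. Their centers lie in $U_s$, so each of them contains at least $h$ reports. If $|J|>4r_s(D+1)$, this gives at least $(D+1)h>M$ reports, which is impossible.
\end{proof}

At level $\bar s\ge D+1$, the lemma gives $|I_{\bar s}|\le\eps(D+1)/\bar s\le\tau_{\bar s}$. Hence every audit stops, and it returns a closed interval of length at most $2\eps$.

\paragraph{Part (a)} We show by induction that the honest participants hold the same $W$ and $V$, are at the same point of the procedure, and all belong to $V$. This is true initially. Consider a clean batch of arm $i$ at level $s$. The set $U_s$ is common, because it depends only on $V$ and on broadcast values.

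Every point of $[\mu_i-r_s,\mu_i+r_s]$ is within $2r_s$ of every honest report, and there are at least $h$ honest reports. This interval is therefore contained in $U_s$. It also contains every honest report. Thus all honest participants select the same component $I_s$, and
\begin{equation}\label{eq:contain}
\mu_i\in I_s .
\end{equation}
They make the same stopping decision and the same updates. For honest $m$, cleanness at level $s/2$ and \eqref{eq:contain} give $\dist(z^m_{s/2},I_s)\le r_{s/2}$, so $m$ stays in $V$. All other operations are deterministic functions of common data. This proves (a).

\paragraph{Part (b)} If $D=1$, then $q>M/2$. Any two points of $\Theta_i(W)$ then share a witness, so they are at most $2\eps$ apart, and no arm is disputed.

Let $D\ge2$. When arm $i$ is audited, $\Theta_i(W)$ contains two points more than $6\eps$ apart. The returned interval $I$ has length at most $2\eps$, so one of these points is at distance more than $2\eps$ from $I$. That point has at least $q$ witnesses. Their estimates are at distance more than $\eps$ from $I$, so all of them leave $W$. Hence there are at most $M/q\le2M/h$ audits.

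Consider an audit that stops at level $s\ge2$ and removes $k$ validators. Write $r=r_{s/2}=\eps/(2s)$. The set
\[
\{y\in I_{s/2}:\dist(y,I_s)>r\}
\]
is a union of at most two disjoint intervals in $U_{s/2}$. Since the audit did not stop at level $s/2$, their total length is at least
\[
|I_{s/2}|-|I_s|-2r\ \ge\ \tau_{s/2}-\tau_s-2r\ =\ \frac{\eps s}{2\bar s}-2r .
\]
Every member of $V$ whose level-$s/2$ report lies in this set is removed. Applying Lemma~\ref{lem:pack} to each interval gives
\[
k\ge h\Big(\frac{\eps s/(2\bar s)-2r}{4r}-2\Big)=h\Big(\frac{s^2}{4\bar s}-\frac52\Big).
\]
Equivalently, $s^2\le4\bar s(k/h+5/2)$. This inequality also holds when $s=1$ and $k=0$. The values of $k$ sum to at most $M$ over the audits of one call. Using $M/h\le\bar s\le2D$, the stopping levels satisfy
\[
\sum_{\text{audits}}s^2\le4\bar s\Big(\frac Mh+\frac52\cdot\frac{2M}h\Big)\le24\bar s^2\le96D^2 .
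\]
A batch at level $s$ takes at most $9\lambda s^2/\eps^2$ steps. An audit that stops at level $s$ thus takes at most $12\lambda s^2/\eps^2$ steps, and (b) follows.

\paragraph{Part (c)} By \eqref{eq:contain}, a participant whose input is $\eps$-accurate on all of $S$ never leaves $W$. Thus $\mu_i\in\Theta_i(W)$ throughout, for every $i\in S$. At the end, $\Theta_i(W)$ has diameter at most $6\eps$, so its midpoint is within $3\eps$ of $\mu_i$. \qed

\subsection*{Proof of Theorem~\ref{thm:upper}}

\paragraph{Security} By Theorem~\ref{thm:val}(a) and induction over the phases, the honest participants commit to the same blocks until a batch fails to be clean. At most $T$ batches are started. The arm and length of each are determined when it starts, and its rewards are independent of the past. So all batches are clean except with probability $2MTe^{-\lambda}=\delta/T$. If $D=1$, there are no batches and $A$ holds surely.

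\paragraph{Accuracy} Fix $h$ honest participants and a phase that the honest participants start together. Condition on the past. The $h$ vectors $x^m$ are independent. By Hoeffding's inequality, each fails to be $\eps_\ell$-accurate on $S$ with probability at most $p=2Ke^{-2\kappa}$. Fewer than $q$ are accurate only if at least $g$ fail, which has probability at most
\[
\binom hg p^g\le\Big(\frac{2eKh}{g}e^{-2\kappa}\Big)^g\le T^{-2}.
\]
Let $G$ be the event that all batches are clean and every call to \textsc{Validate} has at least $q$ accurate honest inputs. Then $G\subseteq A$ and $P(G^c)\le2/T$. Since $R_T,\mathcal C_T\le T$ and $P(A)\ge1/2$, the event $G^c$ contributes at most $4$ to each conditional expectation. It remains to prove the bounds on $G$.

On $G$, Theorem~\ref{thm:val}(c) shows that the estimates validated in phase $\ell$ have error at most $3\eps_\ell$. Hence optimal arms are never eliminated, and an arm that survives phase $\ell$ has gap at most $12\eps_\ell$. Audits pull only active arms. Therefore every step $t$ of phase $\ell$ satisfies
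\begin{equation}\label{eq:phase}
\Delta_{a_t}\le24\eps_\ell,\qquad|\tilde\mu_{a_t}(t)-\mu_{a_t}|\le6\eps_\ell .
\end{equation}
For $\ell=1$, both inequalities are trivial.

\paragraph{Summation} A suboptimal arm $i$ is active only while $\eps_\ell\ge\Delta_i/24$. Its pulls outside audits contribute at most
\[
\Delta_i\sum_{\ell:\,\eps_\ell\ge\Delta_i/24}\frac{2\kappa}{\eps_\ell^2}\le\frac{C\kappa}{\Delta_i}.
\]
By Theorem~\ref{thm:val}(b), the audits of phase $\ell$ take at most $C(D-1)^2\lambda/\eps_\ell^2$ steps. By \eqref{eq:phase}, they contribute at most $C(D-1)^2\lambda/\eps_\ell$, and nothing if $\eps_\ell<\Delta_{\min}/24$. Summing over $\ell$ proves the first bound.

Phase $\ell$ has at most $CZ/\eps_\ell^2$ steps in total. For every $u>0$, \eqref{eq:phase} gives
\[
R_T\le24uT+\sum_{\ell:\,\eps_\ell\ge u}\frac{CZ}{\eps_\ell}\le24uT+\frac{2CZ}u .
\]
Taking $u=\sqrt{Z/T}$ proves the second bound. Finally, $\mathcal C_T\le\sum_\ell CZ\eps_\ell^{-2}(6\eps_\ell)^6=O(Z)$. \qed

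\subsection*{Proof of Theorem~\ref{thm:chain}}

In the lower bounds we use \emph{free runs}, in which every program always receives a reward from the arm it chose. A free run coincides with the game up to the first fork. Hence $P(A)$, and the regret and cost on $A$, are unchanged. We also use $E[R_T\mid A]\ge E[R_T1_A]$.

\paragraph{Chains} We construct a closed system of copies of the honest programs. Each copy has an identity in $[M]$ and a \emph{rank} in $\{0,\dots,N\}$. The system has sets of copies $H_{-1},H_0,\dots,H_N$ and disjoint nonempty sets $Y_0,\dots,Y_N$, each of the latter having size at most $w$. With $Y_{-1}=Y_{N+1}=\emptyset$, they have the following properties.
\begin{enumerate}
\item[(i)] Each $H_j$ consists of at least $h$ copies with distinct identities. If these identities are the honest set, an adversary can simulate the rest of the system.
\item[(ii)] The set $H_j$ contains $Y_j$ and $Y_{j+1}$, and meets no other $Y_k$.
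\item[(iii)] Copies in $Y_j$ have rank $j$, and copies in $H_j\setminus Y_{j+1}$ have rank $\max\{j,0\}$.
\end{enumerate}

In case (a), the system has one copy of each participant, connected as usual. Choose disjoint groups $G_0,\dots,G_N$ of size $h$. Give $G_j$ rank $j$, and give any remaining participants rank $0$. Let $Y_j$ consist of one member of $G_j$. Set $H_{-1}=G_0$, and $H_j=G_j\cup Y_{j+1}$ for $j\ge0$. Property (i) holds because malicious participants can run their own honest programs on rewards that they generate themselves.

In case (b), we have $M\ge3$. Partition $[M]$ into nonempty sets $X_0,X_1,X_2$ of size at most $\lceil M/3\rceil\le f$. At each position $p=-1,0,\dots,N+1$, place one copy of every participant in $X_{p\bmod3}$. Its rank is $p$, clipped to $[0,N]$. A copy at position $p$ exchanges messages with the copies at positions $p-1$, $p$ and $p+1$, which carry each identity once. Missing positions are silent. All copies see the same beacon and have independent private coins.

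Let $Y_j$ be position $j$ for $0\le j\le N$, and let $H_j$ be the union of positions $j$ and $j+1$. The identities absent from $H_j$ are those of $X_{(j+2)\bmod3}$, and there are at most $f$ of them. The adversary simulates all other positions. It acts as position $j-1$ toward position $j$, and as position $j+2$ toward position $j+1$. It can run copies of any identity because no keys were distributed. This proves (i). Properties (ii) and (iii) are immediate in both cases.

\paragraph{Rewards} Fix a set $\mathcal J$ of arms, an integer $n\ge0$, and means $\theta_j=\theta_0+j\eta\in[1/4,3/4]$ for $0\le j\le N$, with $\eta>0$. Arms outside $\mathcal J$ have the same fixed distributions for all copies. Each copy has a stack of bits, and it reads the next bit whenever it pulls an arm in $\mathcal J$.

Under the law $Q$, a copy of rank $j$ has i.i.d.\ Bernoulli$(\theta_j)$ bits, with one modification. For each $j$, consider the first $n$ bits of all stacks in $Y_j$, which are $k_j\le wn$ bits in total. We condition their sum to be within $\sqrt{k_j}$ of $k_j\theta_j$. By Chebyshev's inequality, each of these conditions has probability at least $3/4$.

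Let $P_j$ be obtained from $Q$ by making all stacks in $H_j$ i.i.d.\ Bernoulli$(\theta_{\max\{j,0\}})$, without conditioning. By (i) and (ii), $P_j$ is a free run of the game with honest set $H_j$. Call an event \emph{$j$-early} if it does not depend on the bits after the $n$-th in the stacks of $Y_{j+1}$.

\begin{lemma}\label{lem:lr}
Let $x=\eta\sqrt{wn}$ and $\gamma=\frac{16}9\exp(\frac{16}3(x^2+x))$. For $0\le j<N$, every $j$-early event $F$ satisfies $Q(F)\le\gamma P_j(F)$. For $j\in\{-1,N\}$, every event $F$ satisfies $Q(F)\le\frac43P_j(F)$.
\end{lemma}

\begin{proof}
For $j\in\{-1,N\}$, the two laws differ by a single conditioning. Let $0\le j<N$, and disregard the late bits of $Y_{j+1}$. The laws then differ by two conditionings, which contribute a factor of at most $16/9$, and by the mean of $k=k_{j+1}$ bits. If these bits have sum $\Sigma$, their log-likelihood ratio is
\[
k\,\kl(\theta_{j+1},\theta_j)+(\Sigma-k\theta_{j+1})\Big(\log\frac{\theta_{j+1}}{1-\theta_{j+1}}-\log\frac{\theta_j}{1-\theta_j}\Big),
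\]
where $\kl$ is the Bernoulli divergence. On $[1/4,3/4]$ we have $1/(\theta(1-\theta))\le16/3$. So the divergence is at most $\frac{16}3\eta^2$, and the difference of logarithms is at most $\frac{16}3\eta$. On the support of $Q$ we have $|\Sigma-k\theta_{j+1}|\le\sqrt k$. The log-likelihood ratio is therefore at most $\frac{16}3(x^2+x)$ there.
\end{proof}

For $0\le j<N$, let $E_j$ be the event that two members of $H_j$ commit to different blocks at a time when no member of $Y_{j+1}$ has read more than $n$ bits. This event is $j$-early, and under $P_j$ it implies a fork. Hence
\begin{equation}\label{eq:links}
Q(E_0\cup\dots\cup E_{N-1})\le N\gamma\delta .
\end{equation}

\paragraph{Regret} Write $\Delta=\Delta_i$. Take $\mathcal J=\{i\}$, $\theta_0=\mu_i$ and $\eta=2\Delta/N$, with the other arms as in $\nu$. Then $P_{-1}$ is a run on $\nu$, and $P_N$ is a run on $\nu^i$. Let
\[
n^*=\min\Big\{\frac T2,\frac{N^2\Lambda}{100w\Delta^2}\Big\},\qquad n=\lfloor n^*\rfloor .
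\]
Then $x^2\le\Lambda/25$. Since $\Lambda\ge5$, we get $\frac{16}3(x^2+x)\le0.7\Lambda\le\Lambda-\log\frac{32}9$. Thus $N\gamma\delta\le1/2$.

Suppose that no $E_j$ occurs. Consecutive sets $H_j$ intersect. By induction over the steps, all copies in $H_0\cup\dots\cup H_{N-1}$ commit to the same blocks up to and including their $(n+1)$-th pull of arm $i$, or up to step $T$ if there is no such pull.

Fix $v\in Y_0$ and $v'\in Y_N$. Let $F$ be the event that $v$ pulls arm $i$ more than $n$ times, and $F'$ the event that $v'$ pulls it at most $n$ times. If no $E_j$ occurs, then $F$ or $F'$ occurs. By \eqref{eq:links}, $Q(F)\ge1/4$ or $Q(F')\ge1/4$.

In the first case, Lemma~\ref{lem:lr} gives $P_{-1}(F\cap A)\ge3/16-\delta\ge1/8$. On this event, $R_T\ge(n+1)\Delta\ge n^*\Delta$. So $\Reg(\nu)\ge n^*\Delta/8$, which is the first alternative. In the second case, $P_N(F'\cap A)\ge1/8$ in the same way. In $\nu^i$, every arm other than $i$ has gap at least $\Delta$, so $R_T\ge T\Delta/2$ on this event. This gives the second alternative. \qed

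\subsection*{Proof of Theorem~\ref{thm:inst}}

The upper bound follows from Theorem~\ref{thm:upper}, since $\kappa\le\log(4eK)+2(\log T)/h$ and $\lambda\le\log(2M)+3a\log T$.

For the lower bound, it suffices to obtain each term of $\Gamma(\nu)$ separately. Every suboptimal arm has $\mu_i\ge1/4$ and $\mu_i+2\Delta_i\le3/4$. Apply Theorem~\ref{thm:chain}(a) with $N=D-1\ge D/2$ and an arm of gap $\Delta_{\min}$. Here $\Lambda=a\log T-\log N$. For large $T$, consistency excludes regret linear in $T$ on both $\nu$ and $\nu^i$. Therefore
\[
\liminf_{T\to\infty}\frac{\Reg(\nu)}{\log T}\ge\frac{a(D-1)^2}{800\Delta_{\min}} .
\]

For the other term, let exactly $h$ participants be honest and let the others be silent. Stop the game at the first fork. Fix a suboptimal arm $i$, and let $T_i$ be the number of approved steps with $a_t=i$. Each such step reveals $h$ rewards. The chain rule for the divergence \citep[Lemma 15.1]{ls} gives
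\[
\mathrm{KL}(P_\nu,P_{\nu^i})=h\,E_\nu[T_i]\,\kl(\mu_i,\mu_i+2\Delta_i)\le\tfrac{64}3h\Delta_i^2E_\nu[T_i].
\]
By security, Markov's inequality and consistency,
\[
P_\nu(T_i>T/2)+P_{\nu^i}(T_i\le T/2)\le2\delta+\frac{2(\Reg(\nu)+\Reg(\nu^i))}{T\Delta_i}\le T^{-1+o(1)}.
\]
By the Bretagnolle--Huber inequality \citep[Theorem 14.2]{ls}, the left side is at least $\frac12\exp(-\mathrm{KL}(P_\nu,P_{\nu^i}))$. Hence $E_\nu[T_i]\ge(3-o(1))\log T/(64h\Delta_i^2)$. Finally, $\Reg(\nu)\ge\sum_i\Delta_i(E_\nu[T_i]-\delta T)$ and $\delta T\le1$, which gives the first term of $\Gamma(\nu)$. \qed

\subsection*{Proof of Theorem~\ref{thm:minimax}}

The assumptions give $\lambda\le4\log(1/\delta)$. The upper bound follows from Theorem~\ref{thm:upper} and $R_T\le T$.

\paragraph{The consensus term} Let $N=\min\{D-1,\lfloor\sqrt T\rfloor\}$. Then $N\delta\le\sqrt\delta$, so $\Lambda\ge\frac12\log(1/\delta)\ge5$. Apply Theorem~\ref{thm:chain}(a) to arm $2$ of the instance with means $(\frac12,\frac12-\Delta,0,\dots,0)$, where
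\[
\Delta=\min\{1/4,\ N\sqrt{\Lambda/(50T)}\}.
\]
Both alternatives give regret at least $T\Delta/16\ge c\min\{T,D\sqrt{T\log(1/\delta)}\}$.

\paragraph{The learning term} It remains to show $R^*\ge c\sqrt{KT/\log K}$. For $K<18$ this follows from the previous bound, so let $K\ge18$. Put
\[
n=\lceil8T/K\rceil\le9T/K\le T/2,\qquad \eps=\frac1{100\sqrt{n\log K}} .
\]
A \emph{table} consists of one stack of $T$ bits for each arm. Let $\pi_0$ be the uniform law on tables. Let $\pi_i$ be the same, except that the first $n$ bits of stack $i$ have mean $\frac12+\eps$. The density $L_i=d\pi_i/d\pi_0$ is at most $\exp(2\eps\sigma_i)$, where $\sigma_i$ is a sum of $n$ independent signs under $\pi_0$. Thus $E_{\pi_0}L_i^u\le\exp(2u^2\eps^2n)$. With $u=100\log K$,
\[
\zeta:=E_{\pi_0}\max_iL_i\le\big(Ke^{2u^2\eps^2n}\big)^{1/u}=e^{0.03}.
\]
Let $\pi$ have density $\max_iL_i/\zeta$ with respect to $\pi_0$, and let $\alpha=1-1/\zeta\le0.03$. For every $i$, we can write $\pi=(1-\alpha)\pi_i+\alpha\pi_i'$ for some law $\pi_i'$.

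In a reference free run, all $M$ participants follow the protocol on independent tables drawn from $\pi$. Choose an arm $i$ that participant $1$ pulls at most $T/K$ times in expectation. It pulls this arm more than $n$ times with probability at most $1/8$.

Generate the tables by labeling each participant malicious independently with probability $\alpha$, and then drawing honest tables from $\pi_i$ and malicious tables from $\pi_i'$. Define a second run by redrawing, with mean $\frac12+\eps$, the bits after the $n$-th in stack $i$ of each honest participant. Given any labels with at most $M/2$ malicious participants, this is a free run of the game in which arm $i$ has mean $\frac12+\eps$ and the other arms have mean $\frac12$. The two runs coincide until an honest participant reads a redrawn bit.

By Markov's inequality and security, all of the following hold with probability at least $1-\frac18-\alpha-2\alpha-\delta\ge\frac12$:
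\begin{itemize}
\item participant $1$ pulls arm $i$ at most $n$ times in the reference run;
\item participant $1$ is honest, and at most $M/2$ participants are malicious;
\item the second run has no fork.
\end{itemize}
In that case, the honest participants pull arm $i$ at most $n$ times in the second run. Otherwise they would all commit to the $(n+1)$-th pull at the same step, before reading any redrawn bit, and participant $1$ would do the same in the reference run. So $R_T\ge\eps T/2$. By averaging over the labels, some fixed admissible honest set has $E[R_T1_A]\ge\eps T/4\ge c\sqrt{KT/\log K}$. \qed

\subsection*{Proof of Theorem~\ref{thm:plain}}

\paragraph{Part (a)} Apply Theorem~\ref{thm:chain}(b) to arm $2$ of the instance with means $(\frac12,\frac14,0,\dots,0)$, with $N=\lfloor e^{-5}/\delta\rfloor$. Then $N\ge e^{-5}/(2\delta)$ and $\Lambda\ge5$, which gives the claim.

\paragraph{Part (b)} The construction of the chain, Lemma~\ref{lem:lr} and \eqref{eq:links} did not use the fact that a block contains the arm. We apply them in case (b) with
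\[
\mathcal J=[K],\quad n=T,\quad N=\lceil8(K+\sqrt{MT})\rceil,\quad\theta_0=\tfrac14,\quad\eta=\tfrac1{2N}.
\]
Under $P_j$, for $0\le j<N$, every arm has mean $\theta_j$. No copy reads more than $T$ bits, so every event of the run is $j$-early. We have $x\le1/16$ and hence $\gamma\le3$. Since $N\le9(K+\sqrt{MT})$, it follows that $N\gamma\delta\le1/2$. Let $G$ be the event that no $E_j$ occurs, so that $Q(G)\ge1/2$. On $G$, all members of $H_0,\dots,H_{N-1}$ commit to one sequence $\tilde\mu(1),\dots,\tilde\mu(T)$.

For any $y\in\mathbb R^K$, the number of indices $0\le j<N$ with $\min_i|y_i-\theta_j|<1/(16K)$ is at most $K(N/(4K)+1)\le N/2$. Let $\Phi_j=\sum_t\min_i|\tilde\mu_i(t)-\theta_j|^6$ on $G$, and $\Phi_j=0$ otherwise. Then
\[
\frac1N\sum_{j=0}^{N-1}E_Q[\Phi_j]\ge\frac12\cdot\frac T{2(16K)^6}.
\]
Choose $j$ with $E_Q[\Phi_j]\ge T/(4(16K)^6)$. By Lemma~\ref{lem:lr}, $E_{P_j}[\Phi_j]\ge T/(12(16K)^6)$. In the game $P_j$, the event $G$ is contained in $A$, and $\Phi_j$ equals the total cost on $G$. This proves (b). \qed

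\end{document}
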